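# Separable Piecewise Linear Optimization with Bounded Integer Data: Facets and Cutting Plane Rank Independent of the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the separable piecewise linear optimization knapsack polytope when the breakpoints and the right-hand side are integers and each term of the knapsack has range at most $\Delta$. We show that every nontrivial facet is defined by an inequality in which all but $O(\Delta^2)$ variables are lifted from one subadditive function. The argument extends to several rows. It shows that the Chvátal rank of an integer program with $m$ rows, integer entries of absolute value at most $\Delta$, and arbitrary finite integer bounds on the variables is bounded by a function of $m$ and $\Delta$ alone. For 0-1 and multiple-choice programs with $m$ equations we prove the upper bound $(2m\Delta)^{O(m)}$. For $\Delta$ above an absolute constant we prove the worst-case lower bound $\Delta^{\Omega(m)}$, which holds even for split cuts. For one knapsack with $T$ unit segments per variable, the worst-case rank over all numbers $n$ of variables is therefore $T^{\Theta(1)}$. In contrast, already for a fixed $T$, the usual mixed-integer formulations can need $\Omega(n)$ rounds of split cuts.

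**Keywords:** piecewise linear optimization, knapsack polytope, special ordered set, lifting, Chvátal rank, split rank

## 1 Introduction

The separable piecewise linear optimization problem (SPLO) is to maximize a sum of $n$ univariate piecewise linear functions over a polyhedron. Nonconcave instances are solved by branch-and-cut, applied either to a mixed-integer programming (MIP) formulation [8, 16, 20] or to special ordered sets of type 2 (SOS2) [3]. Both approaches can use cuts from the convex hull $P$ of a single row. Keha et al. [15] and Zhao and de Farias [22] found large families of such cuts. The latter proposed a further study of the inequality description of $P$, also under semi-continuous and cardinality constraints.

The basic convexity and cover inequalities of [22] share a pattern. With at most one exception, every variable carries a translate of the same function, adjusted to its own breakpoints. Adding variables gives more such inequalities, but not more complicated ones. This raises two questions. Do new kinds of facets keep appearing as $n$ grows? Does the number of rounds of cuts needed to reach $P$ grow with $n$?

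We answer both questions for integer data of bounded range. Suppose that there are $m$ rows and that the contribution of each variable to each row has range at most $\Delta$. Let

$$g=(4m^2\Delta+1)^m. \tag{1}$$

We prove the following.

1. Every facet that is not given by a single variable follows the pattern above, with at most $g^2$ exceptional variables (Theorem 1). For a knapsack, possibly with semi-continuous constraints and a cardinality constraint, the coefficients can be bounded independently of $n$ (Theorem 2).
2. Every integer program with $m$ rows, integer entries of absolute value at most $\Delta$, and finite integer bounds has Chvátal rank bounded in terms of $m$ and $\Delta$ only (Theorem 3). This removes the number of variables from the rank theorem of Cook et al. [5].
3. For 0-1 and multiple-choice programs in which $\mu$ of the rows are inequalities, the rank is $O(g^{6\mu+13})$ (Theorem 4). For large $\Delta$ and $\mu=0$, even the split rank can exceed $\Delta^{m/200}$ (Theorem 5).
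4. When all segments have unit length, the upper bound applies to rounding in the SOS2 variables. It has no analogue for split cuts on the integer variables of the usual MIP formulations (Theorem 6).

Section 2 reviews earlier results and introduces the model. Section 3 describes the facets. Section 4 contains the upper bounds on the rank, and Section 5 the lower bounds. Section 6 lists open questions.

## 2 Previous Work, Assumptions, and Notation

Gomory [12] characterized the facets of master group polyhedra by subadditive functions. His variables have no upper bounds. For bounded variables, additivity properties of the lifting function give a sufficient condition for sequence independent lifting [14], and complete descriptions are known for special weights [21].

Cook et al. [5] bounded the proximity, the facet coefficients, and the Chvátal rank of an integer program in terms of $n$ and the subdeterminants. Eisenbrand and Weismantel [11] used the Steinitz lemma to obtain a proximity bound independent of $n$. We do the same for the other two quantities. If the variables are only required to be nonnegative, this follows by merging equal columns. With upper bounds it does not, because equal columns can have different coefficients in a facet.

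Polytopes in $[0,1]^n$ have Chvátal rank $O(n^2\log n)$ [10], and rank $\Omega(n^2)$ occurs [18]. Their split rank is at most $n$ [1], which is tight [7]. Bhardwaj and Narayanan [4] bound the split rank by a polynomial in the encoding length. The result closest to Theorem 4 is due to Eisenbrand et al. [9, Lemmas 9 and 10]. They show that if $\sum_j y_j\le k$ holds on the relaxation, then a valid inequality with nonnegative integer normal $c$ has rank $O(k^2+k\log\|c\|_\infty)$. In our setting $k$ can be of order $n$. We know of no earlier bound for bounded variables that depends only on $m$ and $\Delta$.

Several of our tools come from this literature. Lemmas 1 and 4(a) follow [11]. Retaining a few best items of each weight is a standard step in knapsack algorithms, see [17], and Lemma 2 applies it to valid inequalities. Lemma 3 and the scaling in the proof of Theorem 4 adapt [9, 10]. The idea behind Lemma 6, that a point just above a wide face survives a round of splits, goes back to [6], see also [2].

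**The knapsack polytope.** After each variable is multiplied by its coefficient, a row of SPLO reads $\sum_{j\in N}x_j\le b$, where $N=\{1,\dots,n\}$. Let $a_j^0<\dots<a_j^T$ be the breakpoints of $x_j$, which may be negative. Define

$$LPS=\Big\{\lambda\ge0:\ \sum_{k=0}^T\lambda_j^k=1\ \ \forall j\in N,\quad \sum_{j\in N}\sum_{k=0}^T a_j^k\lambda_j^k\le b\Big\}.$$

The polytope $P$ is the convex hull of the points of $LPS$ in which each $\lambda_j$ is supported on one index or on two consecutive indices. It is the polytope of [15, 22], except that we do not eliminate one weight per variable. We assume that

$$b \text{ and all } a_j^k \text{ are integers, and } a_j^T-a_j^0\le\Delta\ \ \forall j\in N. \tag{2}$$

Once a segment is chosen for each variable, $x$ ranges over an integral box cut by $\sum_jx_j\le b$. This set has integer vertices, and $\lambda$ is an affine function on it. So $P$ is generated by its points with integer $x$. The same holds under *semi-continuous constraints*, which delete the interiors of some segments. It also holds under a *cardinality constraint*, which limits the number of nonzero $x_j$.

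**The general model.** Let $m$ and $\Delta$ be positive integers. For $j\in N$, let $X_j\subset\mathbb Z^m$ be a finite set with $\|x-x'\|_\infty\le\Delta$ for all $x,x'\in X_j$. Let $b\in\mathbb Z^m$, $I\subseteq\{1,\dots,m\}$, and $\mu=|I|$. Put

$$K=\{z\in\mathbb R^m: z_i\le b_i\ \forall i\in I,\ z_i=b_i\ \forall i\notin I\},\qquad S=\Big\{x\in\prod_{j\in N}X_j:\sum_{j\in N}x_j\in K\Big\}.$$

Each $x\in X_j$ is represented by a vector $\lambda_j(x)$, and

$$P=conv\{(\lambda_1(x_1),\dots,\lambda_n(x_n)):x\in S\}.$$

We regard $P$ as a subset of the product of the affine hulls of the sets $\lambda_j(X_j)$. Let $\mathcal L_j$ be the space of functions on $X_j$ that are affine in $\lambda_j(x)$. Linear inequalities then have the form $\sum_jf_j(x_j)\ge\gamma$ with $f_j\in\mathcal L_j$.

The knapsack polytope is the case $m=\mu=1$. There $X_j$ consists of the allowed integer values of $x_j$, and $\mathcal L_j$ consists of the piecewise linear functions with the given breakpoints. A cardinality constraint adds a second coordinate, equal to 1 when $x_j\ne0$ and to 0 otherwise.

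We call the model *complete* when $\lambda_j(x)$ is the unit vector indexed by $x$. Then $\mathcal L_j$ contains all functions on $X_j$, and $P$ is the integer hull of the multiple-choice polytope

$$Q=\Big\{y\ge0:\ \sum_{x\in X_j}y_j^x=1\ \ \forall j\in N,\quad \sum_{j\in N}\sum_{x\in X_j}x\,y_j^x\in K\Big\}. \tag{3}$$

We write $s=b-\sum_{j,x}x\,y_j^x$ for the vector of slacks. A 0-1 program with columns $A_j\neq0$ is the complete model with $X_j=\{0,A_j\}$. A knapsack whose segments all have unit length is the complete model with $Q=LPS$.

**Closures.** The *Chvátal closure* $G^{(1)}$ of a rational polyhedron $G$ is obtained by adding $\pi y\le\lfloor\beta\rfloor$ for every valid inequality $\pi y\le\beta$ with $\pi$ integer. Its iterates are denoted by $G^{(k)}$. The *split closure* is the intersection of the sets

$$conv\{y\in G:\pi y\notin(\pi_0,\pi_0+1)\},$$

where $(\pi,\pi_0)$ is integer and $\pi$ is supported on the integer variables. The corresponding *rank* is the number of iterations needed to reach the integer or mixed-integer hull. When all variables are integer, the split rank is at most the Chvátal rank. We use three facts.

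- **(C1)** $G^{(k)}$ is a rational polyhedron, and $F^{(k)}=G^{(k)}\cap F$ for every face $F$ of $G$ [19, Section 23.1].
- **(C2)** Suppose that an affine map sends $G$ into $G'$ and expresses the integer variables of $G'$ as integer affine functions of the integer variables of $G$. Then it sends the $k$th closure of $G$ into the $k$th closure of $G'$. This holds for both closures, since a cut or a split pulls back to a cut or a split. In particular, closures are monotone.
- **(C3)** For each integer matrix $M$, the Chvátal rank of $\{t:Mt\le\beta\}$ is bounded uniformly over all integer vectors $\beta$ [5], [19, Theorem 23.4].

Note that fewer than $g$ nonzero integer vectors have maximum norm at most $\Delta$. Also, every minor of an $m$-row matrix with entries in $[-\Delta,\Delta]$ has absolute value at most $(m\Delta)^m\le g$.

**Lemma 1** *(a) A zero-sum list of integer vectors of maximum norm at most $2m\Delta$ can be partitioned into zero-sum lists of at most $g$ vectors.*

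*(b) Let $z\in K$, and let $d_1,\dots,d_L$ be integer vectors of maximum norm at most $\Delta$ with $z+\sum_ld_l\in K$. The list can be partitioned into parts of at most $g$ vectors, such that $z$ plus the sum of any one part lies in $K$.*

**Proof** By the Steinitz lemma [13], vectors of $\mathbb R^m$ with norm at most $B$ and sum zero can be ordered so that all partial sums have norm at most $mB$. In a minimal zero-sum list the partial sums are distinct integer points. Taking $B=2m\Delta$ gives (a).

For (b), let $e=\sum_ld_l$. Append $\|e\|_1$ signed unit vectors with sum $-e$, and apply (a). In each part, the sum of the original vectors lies coordinatewise between $0$ and $e$. Since $K$ is a product of intervals, (b) follows. □

## 3 Lifted Subadditive Inequalities

In this section we assume that $S\ne\emptyset$. We define one class of inequalities and show that it describes $P$.

**Definition 1** *Let $J\subseteq N$ and $\gamma\in\mathbb R$. Let $f_j\in\mathcal L_j$ for $j\in J$, and let $r_j\in X_j$ for $j\notin J$. Let $\psi:\mathbb Z^m\to\mathbb R\cup\{+\infty\}$ be subadditive, with $\psi(0)=0$, and finite on $X_j-r_j$ for all $j\notin J$. Suppose that, for $x_j\in X_j$ and $e\in\mathbb Z^m$,*

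$$\sum_{j\in J}f_j(x_j)+\psi(e)\ge\gamma\quad\text{whenever}\quad\sum_{j\in J}x_j+\sum_{j\notin J}r_j+e\in K. \tag{4}$$

*For each $j\notin J$, let $f_j$ be any vertex of the polyhedron*

$$M_j=\{f\in\mathcal L_j:\ f(r_j)=0,\ \ f(x)\ge\psi(x-r_j)\ \forall x\in X_j\}. \tag{5}$$

*Then $\sum_{j\in N}f_j(x_j)\ge\gamma$ is a lifted subadditive inequality with seed $J$.* □

Such an inequality is valid. Indeed, subadditivity gives $\sum_{j\notin J}f_j(x_j)\ge\psi(e)$ for $e=\sum_{j\notin J}(x_j-r_j)$, and (4) applies. The variables outside the seed are lifted independently of each other. In the complete model, the only vertex of $M_j$ is the translate $\psi(x-r_j)$ itself.

We call an inequality *trivial* if it reads $f(x_j)\ge0$ for a nonnegative $f\in\mathcal L_j$. For the knapsack polytope and for the complete model, the trivial inequalities follow from the nonnegativity and convexity constraints.

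**Theorem 1** *Every valid inequality that is tight at a point of $P$ is a nonnegative combination of trivial inequalities and lifted subadditive inequalities with $|J|\le g^2$. In particular, every facet of $P$ is defined by one of these inequalities.* □

We illustrate the statement with a known cut, and then turn to the proof.

**Example 1** Consider the data of [22, Example 2]. Here $b=10$, and the breakpoints are $\{0,2,6,8\}$, $\{0,3,7,10\}$, $\{0,4,8,10\}$, and $\{0,5,7,9\}$. One of the lifted cover inequalities given there is equivalent to

$$\Big(\lambda_1^0+\frac43\lambda_1^1\Big)+\Big(\lambda_2^0+\frac43\lambda_2^1\Big)\ge1.$$

Take $J=\emptyset$, $\gamma=1$, $r=(6,7,0,0)$, and $\psi(e)=\min\{1,\max\{0,-e/3\}\}$. Condition (4) says that $\psi(e)\ge1$ for $e\le-3$. The function $f_1$ has the values $1,\frac43,0,0$ at its breakpoints. It is the vertex of $M_1$ at which the constraints for $x=0,3,8$ are tight. The function $f_2$ is obtained in the same way, and $f_3=f_4=0$. □

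Fix a valid inequality that is tight at $r\in S$. After subtracting constants, it reads

$$\sum_{j\in N}f_j(x_j)\ge0,\qquad f_j(r_j)=0\ \ \forall j\in N. \tag{6}$$

A *move* is a pair $(j,d)$ with $d\ne0$ and $r_j+d\in X_j$. Its *cost* is $f_j(r_j+d)$. An *exchange* is a set of moves with distinct indices that takes $r$ to a point of $S$. It is *short* if it has at most $g$ moves. By Lemma 1(b), an inequality of the form (6) is valid iff every short exchange has nonnegative cost.

For each $d\ne0$, let $E_d$ be the set of indices of the $g$ cheapest moves with vector $d$, breaking ties arbitrarily. Let $\phi(d)$ be the largest of these $g$ costs. If there are fewer than $g$ such moves, let $E_d$ contain all their indices and put $\phi(d)=+\infty$.

**Lemma 2** *Consider moves with distinct indices, together with any list of additional nonzero vectors $e_1,\dots,e_L$. Suppose that $\sum_jr_j$ plus the vectors of the moves plus $\sum_le_l$ lies in $K$. Then the cost of the moves plus $\sum_l\phi(e_l)$ is nonnegative.*

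**Proof** We may assume that every $\phi(e_l)$ is finite. By Lemma 1(b), we may also assume that there are at most $g$ moves and additional vectors in total. Process the $e_l$ one at a time. At most $g-1$ indices are in use, so some $j\in E_{e_l}$ is free. Replace $e_l$ by the move $(j,e_l)$, which costs at most $\phi(e_l)$. At the end we have an exchange, and its cost is nonnegative. □

**Proof of Theorem 1** Consider (6). Let $J=\bigcup_dE_d$, so that $|J|\le g^2$. Let $\psi(e)$ be the infimum of $\sum_l\phi(e_l)$ over all lists with sum $e$, where the empty list has sum and value 0.

By Lemma 2, deleting a zero-sum sublist does not increase the value of a list. A list of finite value with sum $e$ and no nonempty zero-sum sublist has at most $g\|e\|_1$ members. To see this, append $\|e\|_1$ signed unit vectors with sum $-e$, and note that each part given by Lemma 1(a) contains one of them. Hence $\psi>-\infty$ and $\psi(0)=0$. Clearly $\psi$ is subadditive, and Lemma 2 gives (4) with $\gamma=0$.

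For a move $(j,d)$ with $j\notin J$ we have $f_j(r_j+d)\ge\phi(d)\ge\psi(d)$. So $f_j\in M_j$. The polyhedron $\prod_{j\notin J}M_j$ is pointed, and its recession cone consists of tuples of nonnegative functions. Writing $(f_j)_{j\notin J}$ as a convex combination of vertices plus an element of this cone proves the first claim.

If (6) defines a facet, then every inequality used in the combination is tight on that facet. At least one of them is not tight on all of $P$, and it defines the facet. □

We next bound the coefficients.

**Theorem 2** *(a) In the complete model, $P$ is described by (3) and inequalities with integer coefficients of absolute value at most $g^{g^2}$.*

*(b) Under (2), the knapsack polytope is described by trivial inequalities and inequalities in which the coefficient of each $\lambda_j^k$ has encoding length $(2\Delta)^{O(1)}$. The same holds with semi-continuous constraints and a cardinality constraint.*

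**Proof** (a) In (6), lower the cost of each move $(j,d)$ to $\min\{f_j(r_j+d),\phi(d)\}$. We call this operation *truncation*. The truncated inequality is valid by Lemma 2, applied with the lowered moves as the additional vectors. Since $y\ge0$, it implies (6) on $Q$.

After truncation, the moves with a given vector have at most $g$ different costs. Group all moves by cost, and give each of the at most $g^2$ groups an unknown cost $\xi_i$. The short exchanges define a cone $\{\xi:C\xi\ge0\}$ of valid inequalities, which contains the truncated one. Each row of $C$ is an integer vector of $\ell_1$-norm at most $g$. Intersect the cone with each orthant and apply Cramer's rule and Hadamard's inequality. It follows that the cone is generated by integer vectors with entries of absolute value at most $g^{g^2}$.

(b) Here $m\le2$, so $g=O(\Delta^2)$. Take a lifted subadditive inequality produced in the proof of Theorem 1. It has the form (6). Let $\xi$ consist of the values of $f_j$ at the breakpoints for $j\in J$, and of the finite values $\psi(d)$ with $\|d\|_\infty\le\Delta$. Then $\xi$ has $(2\Delta)^{O(1)}$ entries.

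For $j\notin J$, the vertex $f_j$ is determined by $f_j(r_j)=0$ and at most $\Delta$ further independent tight constraints of (5). The coefficients of these equations are interpolation weights with denominators at most $\Delta$. So $f_j=\Gamma_j\xi$ for a matrix $\Gamma_j$ of encoding length $(2\Delta)^{O(1)}$.

Keep the $\Gamma_j$ fixed and let $\xi$ vary. The equations $f_j(r_j)=0$ for $j\in J$ and the short exchanges define a cone of valid inequalities. Each of its constraints has encoding length $(2\Delta)^{O(1)}$. By Cramer's rule, the cone has generators of encoding length $(2\Delta)^{O(1)}$, and (b) follows. □

Thus, for a fixed $\Delta$, the functions $d\mapsto f_j(r_j+d)$ needed to describe all knapsack polytopes satisfying (2) come from one finite list. Only short exchanges matter for validity. So validity depends only on how often each function occurs, counted up to $g$, and on the slack at $r$, counted up to $g\Delta$. In this sense finitely many families of inequalities describe $P$ for all $n$ and $b$.

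## 4 Upper Bounds on the Rank

We begin with general integer variables.

**Theorem 3** *Let $A\in\mathbb Z^{m\times n}$ have entries of absolute value at most $\Delta$, and let $l,u\in\mathbb Z^n$. The integer hull of*

$$G=\{x\in\mathbb R^n:Ax\in K,\ l\le x\le u\}$$

*is described by the constraints of $G$ and inequalities whose left-hand sides have integer coefficients of absolute value at most $g^{2g^2}$. The Chvátal rank of $G$ is bounded by a function of $m$ and $\Delta$ only.*

**Proof** We may discard fixed variables and variables with a zero column. Let $c(x-r)\ge0$ be valid for the integer hull, where $r$ is an integer point of $G$. Replace $x_j$ by $u_j-r_j$ sets $\{0,A_j\}$ whose move costs $c_j$, and $r_j-l_j$ sets $\{0,-A_j\}$ whose move costs $-c_j$. With right-hand side $b-Ar$, this is a complete model with a valid inequality of the form (6). Truncate it.

Suppose that $l_j<r_j<u_j$. A downward move of $j$ forms an exchange with any move that has vector $A_j$. So $c_j$ is the least cost of such a move, and truncation leaves it unchanged. The same holds for $-c_j$. Every other variable moves in only one direction. Therefore the truncated costs define a vector $c'$ such that $c'(x-r)\ge0$ is valid, and $c'(x-r)\le c(x-r)$ on $G$.

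The vector $c'$ has at most $2g^2$ different entries. Group the variables by these entries and repeat the cone argument of Theorem 2(a). We obtain a description by inequalities with at most $2g^2$ different integer coefficients, each of absolute value at most $g^{2g^2}$.

Fix one such inequality. Add up the variables that have both the same column and the same coefficient. This maps $G$ into a polytope

$$\tilde G=\{t:\tilde At\in K,\ \tilde l\le t\le\tilde u\}$$

with at most $2g^3$ variables, whose bounds are the sums of the original bounds. Every integer point of $\tilde G$ is the image of an integer point of $G$. So the inequality, written in $t$, is valid for the integer hull of $\tilde G$.

For given $m$ and $\Delta$, only finitely many constraint matrices arise in this way. By (C3) and (C2), the inequality holds after a number of rounds that depends only on $m$ and $\Delta$. If $G$ has no integer point, the same argument applies to the inequality $0\ge1$. □

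For the complete model we can prove a singly exponential bound.

**Theorem 4** *The polytope $Q$ in (3) has Chvátal rank $O(g^{6\mu+13})$, where the implied constant is absolute.* □

The proof uses three lemmas. For a rational polytope $G$ without integer points, let $\rho(G)$ be the least $k$ with $G^{(k)}=\emptyset$.

**Lemma 3** *Let $G$ be a rational polytope in a unit cube.*

*(a) Let $W$ be a set of coordinates. If $\rho\le k$ for each face $G\cap\{y_i=1\}$, $i\in W$, and for the face $G\cap\{y_i=0\ \forall i\in W\}$, then $\rho(G)\le k+1$.*

*(b) Let $h$ be an affine function with integer coefficients, and let $v\in\mathbb Z$. If $h\ge v$ on $G^{(t)}$ and $\rho(G\cap\{h=v\})\le k$, then $h\ge v+1$ on $G^{(t+k+1)}$.*

**Proof** (a) By (C1), $G^{(k)}$ misses all these faces. So $y_i\le0$ is a Chvátal cut for $G^{(k)}$ for each $i\in W$. Then $G^{(k+1)}$ lies in the last face, and is therefore empty.

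(b) The set $G^{(t)}\cap\{h=v\}$ is a face of $G^{(t)}$. By (C1) and (C2), $h>v$ on $G^{(t+k)}$. One more round gives the claim. □

Part (a) takes the maximum over the faces, and not the sum. This is what keeps the final bound polynomial in $g$. Fixing some $y_j^x$ at 0 or 1 amounts to deleting elements from the sets $X_j$, so each such face is empty or again has the form (3).

**Lemma 4** *(a) Let $y^0$ be a vertex of $Q$, with slack $s^0$, and let $O$ be the set of coordinates at which $(y^0,s^0)$ vanishes. For every integer point $y$ of $Q$ there is an integer point $y'$ of $Q$ such that $(y',s')\le(y,s)$ on $O$, and the entries of $(y',s')$ on $O$ add up to at most $2g$.*

*(b) Let $Q\neq\emptyset$, let $c$ be an integer vector, and let $\zeta=\min_Qcy$. There are an integer $\delta\in[1,g]$ and an integer vector $w\ge0$ such that $\delta\zeta\in\mathbb Z$, $\|w\|_\infty\le g^2\|c\|_\infty$, and*

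$$\delta(cy-\zeta)=w\cdot(y,s)\qquad\forall y\in Q. \tag{7}$$

**Proof** (a) Let $x\in S$ correspond to $y$. At a vertex, at most $m$ of the vectors $y_j^0$ are fractional. For those $j$, let $r_j=x_j$. For the others, let $r_j$ be the element selected by $y^0_j$. Put $\hat s=\lfloor s^0\rfloor$ and $e=\sum_jr_j+\hat s-b$. Then $\|e\|_\infty\le m\Delta+1\le 2m\Delta$.

Form the list consisting of $e$, the vectors $x_j-r_j$, and $\|s-\hat s\|_1$ signed unit vectors with sum $s-\hat s$. Its sum is zero. By Lemma 1(a), $e$ belongs to a zero-sum sublist of at most $g$ vectors. Apply the other members of this sublist to $(r,\hat s)$. The result is feasible, selects $r_j$ or $x_j$ for each $j$, and has slacks between $\hat s$ and $s$. So it is at most $(y,s)$ on $O$, and its total on $O$ is at most $m+g\le2g$.

(b) By duality, $\zeta$ is the maximum of $ub+\sum_j\min_{x\in X_j}(c_j^x-ux)$ over all $u\in\mathbb R^m$ with $u_i\le0$ for $i\in I$. The maximum is attained at a vertex of the arrangement formed by the hyperplanes $u(x-x')=c_j^x-c_j^{x'}$ and all coordinate hyperplanes. By Cramer's rule, for some positive integer $\delta\le g$, the vector $\delta u$ is integer and $\|\delta u\|_\infty\le2g\|c\|_\infty$.

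Let $w$ be $\delta$ times the vector of reduced costs. These are $c_j^x-ux-\min_{x'}(c_j^{x'}-ux')$ for $y_j^x$, and $-u_i$ for $s_i$, $i\in I$. Then (7) holds, and $\|w\|_\infty\le2g(1+m\Delta)\|c\|_\infty\le g^2\|c\|_\infty$. □

By (7), $w$ vanishes on the support of $(y^0,s^0)$ for every optimal vertex $y^0$.

**Lemma 5** *Let $c$ and $\gamma$ be integer, and suppose that $G=Q\cap\{cy\le\gamma\}$ has no integer point. Suppose that its gap $\gamma-\min_Qcy$ is at most $\Theta$, where $\Theta\ge0$. Then $\rho(G)\le g^{6\mu+6}\ell$, where $\ell=\log_2(\Theta+2)$.*

**Proof** We use induction on $\mu$. Let $\rho_1=(g^4+1)(g^{6\mu}\ell+1)$. For $i\in I$, each slice $G\cap\{s_i=v\}$ with $v$ integer has the same form as $G$, with one inequality row fewer and gap at most $\Theta$. So Lemma 3(b) gives

$$\rho(G)\le\rho_1\quad\text{if } s_i\le g^4 \text{ on } G \text{ for some } i\in I. \tag{8}$$

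For $\mu=0$ this statement is vacuous.

*Step 1: $Q$ itself has no integer point.* Let $D$ be the set of nonzero vectors in $\bigcup_j(X_j-X_j)$. We show by induction on $|D|$ that

$$\rho(Q)\le\rho_1+|D|(g^4+1). \tag{9}$$

If $D=\emptyset$, then $Q$ is empty. Suppose next that some $d\in D$ lies in $X_j-X_j$ for at most $g^2$ indices $j$. Apply Lemma 3(a) to these indices in turn, with $W$ the set of all coordinates of $y_j$. Once these variables are fixed, $d$ has disappeared from $D$. This costs at most $g^2$ rounds, so (9) holds. We may therefore assume that each $d\in D$ occurs for more than $g^2$ indices.

Let $\mathbf e_i$ denote the unit vectors, let $U=\{\pm\mathbf e_i:i\in I\}$, and let $\Lambda$ be the lattice generated by $D\cup U$. All sums $\sum_jx_j$ lie in one coset of $\Lambda$. If $b$ is not in this coset, then the equations in (3) have no integer solution. They then imply an equation with integer coefficients and a fractional right-hand side [19, Corollary 4.1a], and $\rho(Q)\le1$. So assume that $b$ is in the coset.

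For each $d\in D$, reserve $g$ indices $j$ and points $p_j$ with $p_j,p_j+d\in X_j$. Use different indices for different $d$. The set $N'$ of reserved indices has fewer than $g^2$ elements, so every $d\in D$ still occurs outside $N'$. Define

$$Z=\sum_{j\notin N'}conv(X_j)+cone\{\mathbf e_i:i\in I\},\qquad z^*=b-\sum_{j\in N'}p_j-g\sum_{i\in I}\mathbf e_i.$$

We claim that $z^*\notin Z$. Otherwise, rounding a basic representation of $z^*$ gives

$$z^*=\sum_{j\notin N'}x_j+\hat s+e,$$

where $x_j\in X_j$, the vector $\hat s\ge0$ is integer and supported on $I$, $e\in\Lambda$, and $\|e\|_\infty\le m\Delta+1$. Write $e$ as a sum of members of $D\cup U$, append $-e$, and apply Lemma 1(a). This shows that fewer than $g$ members suffice. Absorb each member $d\in D$ by changing one reserved $p_j$ to $p_j+d$. Absorb the other members in the slack vector $\hat s+g\sum_{i\in I}\mathbf e_i$, which stays nonnegative. We obtain an integer point of $Q$, a contradiction.

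The affine hull of $Z$ is parallel to the span of $\Lambda$ and contains $z^*$. So $z^*$ violates a facet-defining inequality of $Z$, say

$$uz\le\sum_{j\notin N'}\beta_j,\qquad\text{where }\beta_j=\max_{x\in X_j}ux\ \ \forall j\in N.$$

The directions of this facet are spanned by members of $D\cup U$. By Cramer's rule, we may take $u$ integer with $\|u\|_\infty\le g$. Also $u_i\le0$ for $i\in I$, and $u$ is not orthogonal to $\Lambda$. Every $y\in Q$ satisfies

$$\sum_{j,x}(\beta_j-ux)y_j^x+\sum_{i\in I}|u_i|s_i=\sum_{j\in N}\beta_j-ub<\sum_{j\in N'}(\beta_j-up_j)+g\sum_{i\in I}|u_i|. \tag{10}$$

The last expression is at most $g^3m\Delta+g^2m\le g^4$.

If $u_i\ne0$ for some $i\in I$, then (8), with $c=0$ and $\gamma=0$, gives (9). Otherwise $ud\ne0$ for some $d\in D$. Let $W$ be the set of coordinates $y_j^x$ with $ux<\beta_j$. By (10), these coordinates add up to at most $g^4$ on $Q$.

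Apply Lemma 3(a) recursively to the members of $W$ that are not yet fixed. In a face where all of them are 0, each remaining set $X_j$ is a single point or consists of maximizers of $u$. So $d$ has disappeared from $D$, and the induction hypothesis applies. In each other face, one more member of $W$ is fixed at 1. A face with $g^4+1$ such members is empty. The recursion therefore has depth at most $g^4+1$, which proves (9).

*Step 2: the general case.* Let $\theta$ be the gap of $G$. If $\theta<0$, then $G$ is empty. Otherwise take $\delta$ and $w$ from Lemma 4(b), and an optimal vertex $y^0$. Call a coordinate of $(y,s)$ *expensive* if its entry in $w/\delta$ exceeds $\theta/(2g)$. An expensive slack is at most $2g$ on $G$, and then (8) applies. So assume that the set $W$ of expensive coordinates contains no slack.

The face of $Q$ on which all coordinates in $W$ vanish contains $y^0$. If it had an integer point, Lemma 4(a) applied to this face would give one with $w\cdot(y,s)/\delta\le\theta$. That point would lie in $G$. Hence the face has no integer point, and Step 1 applies to it.

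Each face with a member of $W$ fixed at 1 has gap less than $(1-\frac1{2g})\theta$. Apply Lemma 3(a), and repeat the argument in these faces. By Lemma 4(b), a positive gap is at least $1/g$. A gap of 0 is followed by a negative one. So the recursion has depth at most $2g\ln(g\Theta+1)+2$. Since $|D|<g$ and $g\ge5$,

$$\rho(G)\le\rho_1+g(g^4+1)+2g\ln(g\Theta+1)+2\le4g^{6\mu+4}\ell+2g^5+3g^2\ell\le g^{6\mu+6}\ell.$$

□

**Proof of Theorem 4** If $S=\emptyset$, apply Lemma 5 with $c=0$ and $\gamma=0$. Otherwise, by Theorem 2(a), it suffices to derive $cy\ge\min_Pcy$ for integer vectors $c$ with $\|c\|_\infty\le g^{g^2}$. Take $w$ from Lemma 4(b), and an optimal vertex $y^0$. Define

$$w^k=\lfloor w/2^k\rfloor,\qquad h_k(y)=w^k\cdot(y,s),\qquad\gamma_k=\min_Ph_k.$$

By (7), our goal is $h_0\ge\gamma_0$. For some $k=O(g^3)$ we have $w^k=0$, and then $h_k\ge\gamma_k$ holds on $Q$.

Suppose that $h_{k+1}\ge\gamma_{k+1}$ holds on $Q^{(t)}$. Since $w^k\ge2w^{k+1}$, we have $h_k\ge2\gamma_{k+1}$ on $Q^{(t)}$. All the vectors $w^k$ are supported on the set $O$ of Lemma 4(a). By that lemma, $h_{k+1}$ has an integer minimizer whose total on $O$ is at most $2g$. Evaluating $h_k$ at this point gives

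$$\gamma_k\le2\gamma_{k+1}+2g\qquad\text{and}\qquad\gamma_k\le2g\|w\|_\infty.$$

For each integer $v$ with $2\gamma_{k+1}\le v<\gamma_k$, the polytope $Q\cap\{h_k\le v\}$ has no integer point, and its gap is $v$. By Lemmas 5 and 3(b), $O(g^{6\mu+9})$ rounds raise the bound $h_k\ge v$ to $h_k\ge v+1$. There are at most $2g$ values of $v$ for each of the $O(g^3)$ values of $k$. □

## 5 Lower Bounds and Comparison with MIP Formulations

We now show that the exponential dependence on $m$ in Theorem 4 is necessary, and so is the doubly exponential dependence in Theorems 2(a) and 3. We then show that the rank bound fails for MIP formulations. Both proofs replace general integer variables by sums of binary copies.

Let $G$ be a rational polytope in variables $(t,s)\in\mathbb R_+^q\times\mathbb R^{q'}$, where $q'$ may be 0. Define

$$G_L=\{(y,s):y\in[0,1]^{q\times L},\ (t(y),s)\in G\},\qquad t_i(y)=\sum_{l=1}^Ly_{il}.$$

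In $G_L$ the variables $y$ are integer and the variables $s$ are continuous. For $v=(t,s)$, let $[v]_L$ be the point with $y_{il}=t_i/L$ and the same $s$. For $\pi\in\mathbb Z^q$ we write $\pi v$ for $\pi t$.

**Lemma 6** *Let $V\subseteq G$ be a finite set with average $\bar v$, and let $\bar v+w\in G$. Let $\kappa\ge2$ be an integer and $M\in[1,\infty]$. Suppose that:*

*(i) the $t$-parts of the points of $V$ lie in $\{0,\dots,\kappa\}^q$, and for each $i\le q$ we have $|w_i|\le\bar v_i$ and some point of $V$ has $t_i\ge2$;*

*(ii) every $\pi\in\mathbb Z^q$ that varies by at most 1 on $V$ is constant on $V$ and satisfies $\pi w=0$ or $|\pi w|\ge M$.*

*If $L\ge2\kappa+k$, $0<\theta\le1/(L|V|+1)$, and $\theta^kM\ge1$, then $[\bar v+\theta^kw]_L$ lies in the $k$th split closure of $G_L$.*

**Proof** Let $V_L$ be the set of points of $G_L$ with $y$ binary and $(t(y),s)\in V$. Let $F=conv(V_L)$. It lies in every split closure of $G_L$. We first record two properties of $F$.

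- **(F1)** If $(t(y),s)=\bar v$ and $0\le y_{il}\le\bar v_i/\kappa$ for all $i,l$, then $(y,s)\in F$. Indeed, $(y,s)$ is the average over $v\in V$ of the points with entries $v_iy_{il}/\bar v_i$ and the $s$-part of $v$. These entries lie in $[0,1]$ and have the integer row sums $v_i$, so each of these points is in $F$.
- **(F2)** For each $f\in V_L$, the point $[\bar v]_L$ is a convex combination of $V_L$ in which $f$ has weight at least $1/(L|V|)$. Indeed, if $f$ lies over $v$, then its $L$ cyclic shifts in the index $l$ average to $[v]_L$.

We use induction on $k$, for all $L$ simultaneously. The case $k=0$ holds because $\bar v_i+w_i\le2\kappa\le L$. For $k\ge1$, let $\eta=\theta^{k-1}$, and let $C$ be the $(k-1)$th split closure of $G_L$. Then $p=[\bar v+\eta w]_L\in C$, and the point in question is

$$p'=\theta p+(1-\theta)[\bar v]_L.$$

Fix a split $(\pi,\pi_0)$. Let $H$ be the convex hull of the points of $C$ with $\pi y\notin(\pi_0,\pi_0+1)$. We have $F\subseteq H$, and we must show that $p'\in H$. We may assume that $\pi_0<\pi p<\pi_0+1$.

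Suppose first that $\pi f\notin\{\pi_0,\pi_0+1\}$ for some $f\in V_L$. Then $(p+f)/2\in H$. Since $\theta/(1-\theta)\le1/(L|V|)$, property (F2) gives

$$p'=2\theta\,\frac{p+f}2+(1-2\theta)f'$$

for some $f'\in F$. So $p'\in H$.

Suppose now that $\pi$ takes only the values $\pi_0$ and $\pi_0+1$ on $V_L$. Fix $i$, and sort the numbers $\pi_{il}$ as $\pi_{(1)}\le\dots\le\pi_{(L)}$. Take a point of $V_L$ with $t_i\ge2$, and move its $t_i\le L/2$ ones in row $i$ from the lowest to the highest positions. This shows that

$$(\pi_{(L)}-\pi_{(2)})+(\pi_{(L-1)}-\pi_{(1)})\le1.$$

Hence $L-1$ of the numbers $\pi_{il}$ have a common value $\pi'_i$. Fix the remaining copy at 0, for every $i$. The resulting face is a copy of $G_{L-1}$, and $\pi y=\pi't(y)$ on it.

Every point of $V$ has a binary lift in this face. By (ii), $\pi'$ is constant on $V$, with value $\pi_0$ or $\pi_0+1$. Moreover, $\eta\pi'w$ is 0 or has absolute value at least 1. Let $\hat p$ be the point $[\bar v+\eta w]_{L-1}$ of the face. By induction and (C2), $\hat p\in C$. Since $\pi\hat p=\pi'\bar v+\eta\pi'w\notin(\pi_0,\pi_0+1)$, we have $\hat p\in H$.

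Define $f$ by $p'=\theta\hat p+(1-\theta)f$. Its row sums and its $s$-part are those of $\bar v$. By (i),

$$\bar v_i\Big(\frac{1-\theta}L-\frac{2\theta}{L-1}\Big)\le(1-\theta)f_{il}\le\bar v_i\,\frac{1+\theta}L.$$

Since $\theta\le1/5$ and $L\ge2\kappa\ge4$, we get $0\le f_{il}\le\bar v_i/\kappa$. So $f\in F$ by (F1), and $p'\in H$. □

**Theorem 5** *There is an absolute constant $\Delta_0$ with the following property. For all $m\ge1$ and $\Delta\ge\Delta_0$, there are an $m$-row matrix $A$ with entries in $\{1,\dots,\Delta\}$ and an integer vector $b$ such that $\{y\in[0,1]^n:Ay=b\}$ has split rank greater than $\Delta^{m/200}$. Moreover, every finite description of its integer hull by inequalities with integer coefficients has a coefficient of absolute value at least $2^{\Delta^{m/200}}$.*

**Proof** Let $R=\lceil\Delta^{m/100}\rceil$, which is large when $\Delta_0$ is large.

*A set system.* The elements are $(p,\sigma,i)$, where $p\in\mathbb Z_R$, $\sigma=\pm1$, and $1\le i\le4$. There are $q=64R$ sets:

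- the *pairs* $\{(p,1,i),(p,-1,i')\}$;
- the *triples* $\{(p,\sigma,i),(p,\sigma,i'),(p+1,-\sigma,i'')\}$ with $i\ne i'$, which have level $p$ and sign $\sigma$.

Each element lies in 22 sets. For an element $e$, let $v_e\in\{0,1\}^q$ indicate the sets that contain it. The entry of $\sum_ez_ev_e$ for a set $E$ is $z(E)=\sum_{e\in E}z_e$.

The vectors $v_e$ are linearly independent. Indeed, if $z(E)=0$ for all pairs, then $z_{(p,\sigma,i)}=\sigma\chi_p$ for some numbers $\chi_p$. The triples then give $\chi_{p+1}=2\chi_p$ for all $p\in\mathbb Z_R$, so $\chi=0$.

Let $Ht=0$ consist of the following equations, all of which are satisfied by every $v_e$:

- $t_{E_1}+t_{E_2}=t_{E_3}+t_{E_4}$, whenever $\{E_1,E_2\}$ and $\{E_3,E_4\}$ are different partitions of the same four elements into pairs;
- $t_E+t_{E'}=t_{E_1}+t_{E_2}+t_{E_3}$, whenever $E,E'$ are triples of the same level and opposite signs, and the pairs $E_1,E_2,E_3$ partition $E\cup E'$.

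The columns of $H$ have $\ell_1$-norm at most some absolute integer constant $C_0$. We claim that

$$t\in\mathbb Z_+^q,\quad \sum_Et_E=44,\quad Ht=0\quad\Longrightarrow\quad t=v_e+v_{e'}\text{ for some }e,e'. \tag{11}$$

For each $p$, the entries of $t$ on the pairs form a $4\times4$ matrix $(t_{ii'})$. Let $t_{i_0i_0'}$ be its least entry. Put $z_{(p,1,i)}=t_{ii_0'}$ and $z_{(p,-1,i')}=t_{i_0i'}-t_{i_0i_0'}$. Then $z$ is a nonnegative integer vector, and the first group of equations gives $t_E=z(E)$ for all pairs.

By the second group, there are numbers $\varepsilon_p$ such that $t_E=z(E)+\sigma\varepsilon_p$ for all triples of level $p$ and sign $\sigma$. When we sum over all sets, the $\varepsilon_p$ cancel, so $\sum_ez_e=2$. For each level and each sign, some triple misses the support of $z$. Since $t\ge0$, it follows that $\varepsilon_p=0$. This proves (11).

*Compression to $m$ rows.* Let $\Delta'=\lfloor\Delta/(101C_0)\rfloor$, which is at least $\sqrt\Delta$. Let $\Gamma$ be an $m$-row matrix with independent uniform entries in $\{1,\dots,\Delta'\}$. If $Ht\ne0$, then $\Gamma Ht=0$ with probability at most $(\Delta')^{-m}$. At most $(64R)^{44}<\Delta^{m/2}$ vectors in $\mathbb Z_+^q$ have sum 44. So we can fix $\Gamma$ such that $\Gamma Ht=0$ implies $Ht=0$ for all of them.

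Let $\beta=100C_0\Delta'$. Obtain $\tilde A$ by adding $\beta$ to every entry of $\Gamma H$, and let every entry of $b$ be $44\beta$. The entries of $\tilde A$ lie in $[0.99\beta,1.01\beta]\subseteq[1,\Delta]$. So every integer point of

$$G=\{t\ge0:\tilde At=b\}$$

has sum 44. By (11), these points are exactly the vectors $v_e+v_{e'}$. Our polytope is $G_L$ with $L=R$.

*The rank.* Let $e^*=(0,1,1)$, and put

$$V=\{2v_e:e\ne e^*\},\qquad w=\frac{\bar v-2v_{e^*}}{8R-1}.$$

Every set contains an element other than $e^*$, so $\bar v_E\ge2/(8R-1)\ge|w_E|$. Hence $\bar v+w\in G$, and (i) holds with $\kappa=2$.

An integer vector $\pi$ takes even values on $V$. If it varies by at most 1, then $\pi v_e=\alpha$ for some $\alpha$ and all $e\ne e^*$. Write $\pi v_{e^*}=\alpha+\delta$, and define

$$z_{(p,\sigma,i)}=\frac{\sigma2^p}{2^R-1},\qquad p=0,\dots,R-1.$$

Then $z(E)$ is an integer for every set $E$, and $\sum_ez_e=0$. Therefore

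$$\frac{\delta}{2^R-1}=\pi\sum_ez_ev_e\in\mathbb Z. \tag{12}$$

Since $\pi w=-2\delta/(8R-1)$, condition (ii) holds with $M=(2^R-1)/(4R)$.

Take $\theta=1/(8R^2)$ and $k=\lceil\sqrt R\rceil$. For large $R$, Lemma 6 applies. For every $\eta>0$, the expansion of $\bar v+\eta w$ in the vectors $v_e$ has a negative coefficient on $v_{e^*}$. So $[\bar v+\eta w]_L$ is outside the integer hull, and the split rank exceeds $k\ge\Delta^{m/200}$.

*The coefficients.* In a finite description, one inequality cuts off $[\bar v+\eta w]_L$ for arbitrarily small $\eta>0$. It is tight at $[\bar v]_L$, and hence on all of $V_L$ by (F2). Exchanging copies shows that all copies of a variable have the same coefficient. These coefficients form an integer vector $\pi$ that is constant on $V$ and has $\pi w\ne0$. By (12), $2^R-1\le|\delta|\le44\|\pi\|_\infty$. Thus $\|\pi\|_\infty\ge2^{\sqrt R}$. □

By Theorems 4 and 5, if $\Delta\ge\max\{m,\Delta_0\}$, then the worst-case Chvátal rank and the worst-case split rank of 0-1 programs with $m$ equations are both $\Delta^{\Theta(m)}$. For the knapsack polytope we obtain the following.

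**Corollary 1** *Let $T\ge\Delta_0$. Consider knapsacks with integer $b$ in which the breakpoints of each variable are $T+1$ consecutive integers. The largest number of rounds of Chvátal cuts needed to pass from $LPS$ to $P$, over all such knapsacks and all $n$, lies between $T^{1/200}$ and $O(T^{19})$.*

**Proof** The upper bound is Theorem 4 with $m=\mu=1$. For the lower bound, take the row $\sum_jA_jy_j=b$ of Theorem 5 with $\Delta=T$, and use the breakpoints $0,\dots,T$. Its relaxation is the face of $LPS$ on which the knapsack is tight and $\lambda_j^k=0$ for $k\notin\{0,A_j\}$. A point of this face that is outside its integer hull is outside $P$. Now apply (C2). □

Corollary 1 rounds the $\lambda$ variables themselves, which is legitimate because $P$ has integer vertices. A MIP formulation treats them as continuous and adds other integer variables. We now compare the two.

**Definition 2** *A segment formulation assigns to each $j$ a rational polyhedron in $\lambda_j$ and auxiliary variables, some of which are integer. Its mixed-integer points must project onto the SOS2 vectors $\lambda_j$. The two endpoints of each segment must have lifts that agree in the integer variables. Its relaxation is the product of these polyhedra, intersected with the knapsack row.* □

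This includes the convex combination [8], incremental [16], and logarithmic [20] models.

**Theorem 6** *Let $n=4L+2$ with $L\ge52$, let $b=1716$, and let every variable have the breakpoints $0,1,\dots,429$. For every segment formulation, the $(L-52)$th split closure of the relaxation contains a point whose $\lambda$-part is not in $P$.* □

The proof rests on the following instance of Lemma 6.

**Example 2** Let $a=(429,286,78,66)$ and

$$G=\{(t,s)\in\mathbb R_+^4\times[0,1]^2:at+s_1+s_2=1716\}.$$

The equation $at=1715$ has no nonnegative integer solution. Indeed, reducing it modulo $2,3,11,13$ gives $t\ge(1,2,10,12)$, and then $at\ge2573$. So $s_1=s_2$ at every point of $G$ with integer $t$.

Let $V$ consist of the points $4\mathbf e_1,6\mathbf e_2,22\mathbf e_3,26\mathbf e_4$ with $s=(0,0)$, and the point $(0,1,9,11)$ with $s=(1,1)$. Let $w$ have $t$-part 0 and $s$-part $(\frac15,-\frac15)$. Then $\bar v+w\in G$, and (i) holds with $\kappa=26$.

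Suppose that $\pi\in\mathbb Z^4$ varies by at most 1 on $V$. The even numbers $4\pi_1,6\pi_2,22\pi_3,26\pi_4$ are then equal, so their common value is $1716h$ for an integer $h$. Thus $\pi=ha$, and its value at the fifth point is $1714h$. Hence $h=0$, and (ii) holds with $M=\infty$. □

**Proof of Theorem 6** Take $G$ from Example 2. We map $G_L$ affinely into the relaxation. To each $y_{il}$ we assign one variable of the knapsack, and interpolate with weight $y_{il}$ between mixed-integer lifts of its breakpoints $0$ and $a_i$. To $s_1$ and $s_2$ we assign the last two variables, and interpolate between lifts of the breakpoints $0$ and $1$ that agree in the integer variables.

The integer variables of the formulation are then integer affine functions of $y$. By Lemma 6 and (C2), the image of a point with $s_1\ne s_2$ survives $L-52$ rounds. Its $\lambda$-part makes the knapsack tight and vanishes outside the chosen breakpoints. These conditions define a face of $P$. The vertices of this face are integer, so they satisfy $s_1=s_2$ by Example 2. The $\lambda$-part is therefore not in $P$. □

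On these instances, Corollary 1 reaches $P$ in a number of rounds that does not depend on $n$, while every segment formulation needs a number of rounds that is at least linear in $n$.

## 6 Further Research

We have not optimized the exponents, and the gap in Corollary 1 is wide. We also do not know whether the bound of Theorem 4 must depend on $\mu$, or whether a singly exponential bound holds for the general integer variables of Theorem 3.

For one row, Theorem 1 uses seeds of size $O(\Delta^2)$. It would be interesting to find the smallest seed size that suffices. It would also be useful to learn how well seeds of constant size approximate $P$ when (2) fails, a case about which our results say nothing.

Finally, Theorem 6 suggests a computational question. When the segments have unit length and the data are integer, rounding directly in the SOS2 variables is valid, and it can need far fewer rounds than splitting on auxiliary binary variables. We have not tested whether this advantage appears in branch-and-cut on practical instances.
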